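# Bounded Memory Suffices for Nearly Optimal Importance Sampling of Arc Failures in Markovian Usage Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** When test cases are trajectories of a Markov usage model, the best test distribution for estimating unreliability is in general not Markovian. We determine how much is lost if the test generator may carry a hidden memory with only $r$ values. Failures are attached to the arcs of a finite absorbing chain, their joint prior distribution is arbitrary, and the criterion is the second moment of the usual likelihood ratio estimator. Without memory, the ratio to the unrestricted optimum can be exponential in the number of states. With one bit, it is always less than 4. For $r\ge2$, its worst-case value over all chains and all priors is $1+\Theta(1/r)$. Furthermore, every test distribution is matched within a factor $1+\varepsilon$, for all patterns of arc failures simultaneously, by a generator with $O(\log(1/\varepsilon))$ bits of memory, and this order is optimal. These are existence results; we do not bound the time needed to compute the generators.

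**Keywords:** Software usage models, Markov chains, importance sampling, finite memory, hidden Markov models, complete classes.

## 1 Introduction

A Markov usage model describes the operation of a program by a random walk from invocation to termination [16]. The unreliability of the program is the probability that such a walk ends in a failure. Gutjahr [8], [9] showed how prior knowledge about faults can be used in estimating it. If trajectory $x$ has operational probability $p(x)$ and prior failure probability $c(x)$, then the expected variance of the likelihood ratio estimator is smallest when $x$ is tested with probability proportional to $p(x)\sqrt{c(x)}$.

This distribution may make each step of a test case depend on all earlier steps. For this reason, the optimization in [9] (see also [10]) is confined to Markov chains on the usage graph. The question remains what this restriction costs, and how complicated a test generator has to be in order to approach the true optimum.

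We answer it for generators that are Markov chains on pairs (state, mode), with $r$ hidden modes. The case $r=1$ is that of [9]. As in that article, failures are attached to arcs, and the objective function is the second moment of the estimator. We allow arbitrary prior dependence between the arcs. We show that

- with $r=1$, the optimum can be missed by a factor $2^{n-2}$ in a model with $n$ states;
- with $r=2$, it is always reached within a factor less than 4;
- with $r\ge 2$ modes, the worst-case factor lies between $1+C^{-1}/r$ and $1+C/r$;
- without any prior, every test distribution can be replaced by an $r$-mode generator whose second moment is at most $1+Cr^{-1/5}$ times as large, for *every* pattern of arc failures.

Here and throughout, $C$ denotes positive absolute constants. Thus the memory required does not depend on the size of the model, the length of its trajectories, or the rarity of failures.

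Several related facts are known. A fixed change of measure can be inefficient where a dynamic one succeeds [7], [5]. For a single known target set, a zero-variance sampler is obtained by conditioning the chain; see [1] for general results of this type. In testing, however, the target is one of exponentially many possible fault sets. Beh and Morio [2] characterize the optimal densities for several targets, and identify sampling from them as the bottleneck. Our one-bit generator is a weighted form of the sampler of Karp and Luby [12]. For a union of $J$ general events, Owen, Maximov and Chertkov [13] bound the relative second moment of that sampler by $(J+J^{-1}+2)/4$. We show that for the arcs of a Markov chain, suitable weights remove the dependence on $J$. We know of no earlier bound on the memory that is uniform over all chains and priors.

The main construction approximates $\sqrt{c(x)}$ by an average of small random automata. Random averaging is Maurey's method [14], the automata are related to Cohen's sketches for the size of a union [3], and their numbers are graded as in multilevel Monte Carlo [6]. The difficulty is that $c(x)$ can range over arbitrarily many orders of magnitude, each of which needs its own automata. We use the Markov property to attach an order of magnitude to each state, so that only automata of nearby orders need memory there.

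Section 2 contains the framework, and section 3 treats one bit of memory. Section 4 gives the sharp order for $r$ modes. In section 5, the prior is removed.

## 2 Usage models and test generators

A *usage model* is a Markov chain on $V=\{1,\dots,n\}$ with transition probabilities $p(y,y')$. It starts in state 1, state $n$ is absorbing, and all other states are transient and reachable from 1. Let $A$ be the set of arcs of positive probability, without the loop at $n$. Let $D$ be the set of trajectories $x=(x_0,\dots,x_K)$ from 1 to $n$ along these arcs, and let $p(x)$ be the probability of $x$. The symbols $P$ and $E$ refer to this operational distribution, and $P_y$, $E_y$ to the chain started in $y$.

A *fault pattern* is a function $f:A\to[0,1]$. Under $f$, each traversal of arc $e$ fails independently with probability $f(e)$. Hence $x$ fails with probability

$$c(x,f):=1-\prod_{k=1}^K\bigl(1-f(x_{k-1},x_k)\bigr),$$

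and the unreliability is $Z(f):=E\,c(X,f)$. A *prior* is any probability distribution $Q$ on $[0,1]^A$, and we put $c(x):=\int c(x,f)\,Q(df)$. The function $c(x)$ of the dynamic model (A) in [9] results from a one-point prior. That of the static model (B) results from a product measure on $\{0,1\}^A$.

A *test distribution* $T$ assigns a probability $t(x)>0$ to each $x\in D$. For $X$ drawn from $T$,

$$S:=\frac{p(X)}{t(X)}\,\mathbf 1\{\text{test } X\text{ fails}\}\tag{1}$$

is unbiased for $Z(f)$. If $t=pM/EM$ with a positive function $M$ on $D$, the second moment of $S$ and its prior expectation are

$$G(T,f)=EM\cdot E\frac{c(X,f)}{M},\qquad G(T,Q)=EM\cdot E\frac{c}{M}.\tag{2}$$

The latter is the objective function of [9]. It differs from the expected variance by a term that does not depend on $T$. The Cauchy–Schwarz inequality and the choice $M=\sqrt c+\varepsilon$ give the optimum found in [8], [9]:

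$$G^*(Q):=\inf_T G(T,Q)=(E\sqrt c\,)^2 .$$

**Definition 2.1.** A *generator with $r$ modes* is a time-homogeneous Markov chain on $V\times\{1,\dots,r\}$, started with first coordinate 1 and stopped when this coordinate reaches $n$. The initial mode may be random. By $\mathcal T_r$ we denote the set of test distributions that are the law of the first coordinate of such a chain. We set

$$\rho_r:=\sup\ \inf_{T\in\mathcal T_r}\frac{G(T,Q)}{G^*(Q)},$$

where the supremum is over all usage models and all priors with $Ec>0$.

The probability $t(x)$ in (1) is a sum over the sequences of modes. It is computed from $x$ by one multiplication of a vector with an $r\times r$ matrix per step.

**Proposition 2.1.** For each $n\ge3$, there are a usage model with $n$ states and a prior, admissible in both models (A) and (B), such that $G(T,Q)\ge 2^{n-2}G^*(Q)$ for all $T\in\mathcal T_1$. Hence $\rho_1=\infty$.

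**Proof.** Let $k=n-2$. From $i\le k$, move to $i+1$ with probability $0.1$ and to $i-1$ with probability $0.9$, where 0 stands for termination. From $k+1$, move to $k$. Let the arc $(k,k+1)$ always fail, and no other arc. The gambler's ruin formula gives $G^*\le 81^{-k}$.

The trajectory $x$ that goes straight up and straight down has $p(x)=0.09^k$. It uses both arcs leaving each $i\le k$, so $t(x)\le4^{-k}$ for $T\in\mathcal T_1$. Therefore $G/G^*\ge(0.09^2\cdot4\cdot81)^k\ge2^k$. □

We now prepare two tools for the upper bounds. A function $M$ on $D$ is said to have *width* $r$ if

$$M(x)=\alpha^{\top}B(x_0,x_1)\cdots B(x_{K-1},x_K)\,\beta$$

with nonnegative vectors $\alpha,\beta$ and nonnegative $r\times r$ matrices $B(y,y')$. In other words, $M(x)$ is the total weight of the runs of a weighted automaton reading $x$. Since the matrices depend on the arc, the modes may be numbered separately at each state. So it suffices that at most $r$ modes are in use *at any one state*. Widths add when functions are added.

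**Proposition 2.2.** If $M>0$ has width $r$ and $EM<\infty$, then $pM/EM$ belongs to $\mathcal T_r$. Conversely, $t/p$ has width $r$ for each $T\in\mathcal T_r$.

**Proof.** We apply Doob's transform. Put $h(y,a):=E_y[(B(X_0,X_1)\cdots B(X_{K-1},X_K)\beta)_a]$. Start in $(1,a)$ with probability $\alpha_ah(1,a)/EM$, and move from $(y,a)$ to $(y',b)$ with probability

$$p(y,y')\,B_{ab}(y,y')\,h(y',b)/h(y,a).$$

All pairs reached satisfy $0<h<\infty$. The factors $h$ telescope, and summing over the modes gives $x$ the probability $p(x)M(x)/EM$. For the converse, divide the transition probabilities of the generator by $p(y,y')$. □

**Definition 2.2.** A *failure function* is a function $\varphi(x)=\int c(x,f)\,\mu(df)$, where $\mu$ is a finite measure on $[0,1]^A$.

The *superposition* of patterns $f_1,\dots,f_j$ is the pattern $f=1-\prod_i(1-f_i)$. It satisfies $1-c(x,f)=\prod_i(1-c(x,f_i))$.

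**Proposition 2.3.** The square root of a failure function is a failure function.

**Proof.** This is the standard subordination argument. By scaling, let $\mu$ be a probability measure. The binomial series gives $\sqrt z=\sum_{j\ge1}a_j(1-(1-z)^j)$ on $[0,1]$, with $a_j\ge0$ and $\sum a_j=1$. Now $1-(1-\varphi(x))^j$ is the expectation of $c(x,f)$ when $f$ is the superposition of $j$ independent samples from $\mu$. □

Thus our task is to approximate the failure function $\varphi=\sqrt c$ by functions of small width. The appropriate distance is

$$E\frac{(M-\varphi)^2}{M}=EM-2E\varphi+E\frac{\varphi^2}{M}.\tag{3}$$

## 3 One bit of memory

Call $W$ *additive* if $W(x)=\sum_{k=1}^K\omega(x_{k-1},x_k)$ with arc weights $\omega\ge0$. The matrices $\left(\begin{smallmatrix}1&\omega\\0&1\end{smallmatrix}\right)$ show that $W$ has width 2. Nonnegative constants are additive, since exactly one arc of each trajectory enters $n$. We use the convention $0/0=0$.

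**Proposition 3.1.** For each failure function $\varphi$, there is an additive function $W$ with

$$EW\le3E\varphi,\qquad E\frac{\varphi^{q+1}}{W^q}\le\kappa_q\,E\varphi\qquad(q=1,2,\dots).$$

The constants $\kappa_q$ depend only on $q$, and $\kappa_1=1+2e^{-2}$.

**Proof.** First let $\varphi=c(\cdot,f)$. Replace each arc $e=(y,y')$ by two routes $y\to e^+\to y'$ and $y\to e^-\to y'$, with probabilities $p(e)f(e)$ and $p(e)(1-f(e))$. In this enlarged chain, a failure is a visit to the set $V^+$ of all states $e^+$.

Let $u(y)$ be the probability of visiting $V^+$ from $y$. Thus $u=1$ on $V^+$, $u(n)=0$ and $u(1)=Z(f)$. Let $\bar u(y)$ and $\sigma^2(y)$ be the mean and the variance of $u(X_1)$ under $P_y$, and put $a:=u-\bar u\ge0$. With $d_k:=\bar u(X_{k-1})-u(X_k)$, define

$$\Sigma_1:=\sum_{k=1}^K a(X_{k-1}),\qquad \Sigma_2:=\sum_{k=1}^K\Bigl(\tfrac13d_k^2+\tfrac23\sigma^2(X_{k-1})\Bigr),\qquad \widetilde W:=\Sigma_1+\Sigma_2 .$$

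Telescoping gives $E\Sigma_1=Z(f)$. Since $\sigma^2(y)\le E_yu(X_1)^2-u(y)^2+2a(y)$, it also gives $E\Sigma_2\le2Z(f)$. Hence $E\widetilde W\le3Z(f)$.

Next we use the inequality $e^{z-z^2/6}\le1+z+z^2/3$, due to Delyon [4]. It holds for all real $z$, because the derivative of $\log(1+z+z^2/3)-z+z^2/6$ has the sign of $z$. The $d_k$ are martingale differences, so the partial products of the factors

$$\exp\bigl(\lambda d_k-\lambda^2d_k^2/6-\lambda^2\sigma^2(X_{k-1})/3\bigr)$$

form a supermartingale. Starting from $y\in V^+$, we have $\Sigma_1+\sum_kd_k=u(y)-u(n)=1$. Consequently

$$E_y\exp(-\lambda\Sigma_1-\lambda^2\Sigma_2/2)\le e^{-\lambda}\qquad(\lambda\ge0).$$

The choice $\lambda=\min(s,\sqrt{2s})$ yields $E_ye^{-s\widetilde W}\le e^{-\min(s,\sqrt{2s})}$. Therefore

$$E_y\widetilde W^{-q}\le\kappa_q:=\frac1{(q-1)!}\int_0^\infty s^{q-1}e^{-\min(s,\sqrt{2s})}\,ds<\infty,$$

and $\kappa_1=1+2e^{-2}$. By the strong Markov property at the first visit to $V^+$, we get $E[\widetilde W^{-q};\text{ failure}]\le\kappa_qZ(f)$.

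Let $W_f$ be the conditional expectation of $\widetilde W$ given the original trajectory. It is additive, and its weights are measurable in $f$. Apply Hölder's inequality, in the form

$$\frac{(\int g\,d\nu)^{q+1}}{(\int h\,d\nu)^q}\le\int\frac{g^{q+1}}{h^q}\,d\nu,\tag{4}$$

to this conditional expectation, with $g$ the failure indicator and $h=\widetilde W$. This proves the assertion for $c(\cdot,f)$ and $W_f$. For general $\varphi$, take $W=\int W_f\,\mu(df)$ and apply (4) with $\nu=\mu$. □

Taking $\varphi=\sqrt c$ and $M=W+\varepsilon$ in (2), we obtain:

**Corollary.** $\rho_2\le3+6e^{-2}<3.82$.

**Remark 1.** The resulting generator steers towards a random arc in its first mode, and then follows the operational probabilities. Like the family in [9], it has one parameter per arc. Finding the best weights is again a convex problem: minimize $E(c/W)$ subject to $EW=1$ (cf. [11]). The difference is that $t/p$ is now a sum along the trajectory instead of a product.

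## 4 Generators with $r$ modes

Fix a failure function $\varphi$ with $E\varphi>0$, scaled so that $\mu$ is a probability measure.

For the upper bound, it is convenient to have the faults on states. We insert a new state in the middle of each arc $e$, give it the value $f(e)$, and give the old states the value 0. A function of width $r$ on the subdivided chain has width $r$ on the original one, as is seen by multiplying the matrices of the two half arcs.

For any finite sequence $w$ of states, put $c(w,f):=1-\prod_{y\in w}(1-f(y))$, counting repetitions, and $\varphi(w):=\int c(w,f)\,\mu(df)$. This function does not depend on the order of the states. It is nondecreasing under insertion of states, and subadditive under concatenation.

We first construct an unbiased random approximation of $\varphi$, tuned to values near $4^m$. Expectations over the randomness of our constructions are denoted by $\mathbf E$.

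**Proposition 4.1.** For each integer $m$, there are a random number $\gamma>0$ and random patterns $f_1,f_2,f_3$ such that

$$\xi(w):=\gamma\,c(w,f_1)\,c(w,f_2)\,c(w,f_3)$$

satisfies $\mathbf E\,\xi(w)=\varphi(w)$ for all $w$. If $w'$ is a subsequence of $w$, $z=\varphi(w)$ and $z'=\varphi(w')$, then

$$\mathbf E\,(\xi(w)-\xi(w'))^2\le C\,(z-z')\,(2^mz^{1/2}+2^{-m}z^{3/2}).\tag{5}$$

**Proof.** For $0\le a<2$, we have $\int_0^\infty(1-e^{-z/s})^3s^a\,ds=b_az^{1+a}$ with $0<b_a<\infty$. Draw $s>0$ from the probability density

$$g(s)=\frac1{\pi\,(2^ms^{1/2}+2^{-m}s^{3/2})}$$

and put $\gamma=1/(b_0g(s))$. Given $s$, let $f_1,f_2,f_3$ be independent, each the superposition of a Poisson$(1/s)$ number of independent samples from $\mu$. Then $\mathbf E[c(w,f_i)\mid s]=1-e^{-z/s}$, which gives $\mathbf E\,\xi(w)=z$.

Since $0\le\xi(w)-\xi(w')\le\gamma$, the left side of (5) is at most

$$\frac1{b_0^2}\int_0^\infty\frac{(1-e^{-z/s})^3-(1-e^{-z'/s})^3}{g(s)}\,ds\le C\bigl[2^m(z^{3/2}-z'^{3/2})+2^{-m}(z^{5/2}-z'^{5/2})\bigr].$$

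The mean value theorem completes the proof. □

Next we attach orders of magnitude to the states. Put

$$u(y):=E_y\sqrt{\varphi(X)},\qquad \ell(y):=\lceil\log_2u(y)\rceil ,$$

where $X$ includes its initial state, and $\ell(y)=-\infty$ if $u(y)=0$. We call $\ell(y)$ the *level* of $y$. Note that $\ell(n)=-\infty$, that $\ell(1)$ is finite, and that $\varphi(y)\le4^{\ell(y)}$.

Let $L$ be the highest level on the trajectory $x$. For an integer $m\le L$, let $I_m$ be the section of $x$ from its first to its last state of level $\ge m$, and let $I_{L+1}$ be empty. Define

- $F_m:=\max_{y\in I_m}(m-\ell(y))^+$;
- $J_m:=$ the number of downcrossings of $x$ from levels $\ge m$ to levels $\le m-2$;
- $H_m:=1+4^{-m}\varphi(w_m)$, where $w_m$ consists of all visits to levels $\le m$ from the beginning of $I_m$ until termination.

Both $J_m$ and $H_m$ are at least 1. Finally, set

$$U_m:=(1+F_m)^3J_m^2H_m,\qquad Y:=\sum_{d\ge0}(1+d)^3\,2^{-d}\,U_{L-d}\ \ge1 .$$

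All errors of the construction below will be bounded in terms of $L$ and $Y$.

**Proposition 4.2.** $E[4^LY^4]\le C\,E\varphi$.

**Proof.** By monotonicity, $u(X_k)\le E[\sqrt{\varphi(X)}\mid X_0,\dots,X_k]$. Doob's $L^2$ inequality gives

$$E\,4^L\le4E\max_ku(X_k)^2\le16\,E\varphi .$$

Monotonicity also shows that $u(X_k)$ is a nonnegative supermartingale. So from a state of level $\le m-k$, the probability of ever reaching a level $\ge m$ is at most $2^{1-k}$. By the strong Markov property,

$$P(F_m\ge k\mid L\ge m)\le2^{1-k},\qquad P(J_m>k\mid L\ge m)\le2^{-k}.$$

To bound $H_m$, call a state *low* if its level is at most $m$. From any starting state, the sequence of all visits to low states has $\varphi>4^{m+1}$ with probability at most $1/2$. Indeed, wait for the first low state $y$, and apply Markov's inequality to $\sqrt\varphi$, using $u(y)\le2^m$.

Now cut the trajectory, from the beginning of $I_m$ on, into pieces. A piece is completed as soon as its low states have $\varphi>4^{m+1}$. The probability of completing at least $k$ pieces is at most $2^{-k}$, and the low states of each piece have $\varphi\le5\cdot4^m$. Subadditivity gives

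$$P(H_m>1+5k\mid L\ge m)\le2^{-k}.$$

By these three tail bounds and Hölder's inequality, $E[U_m^4;L\ge m]\le C\,P(L\ge m)$. Therefore

$$E[4^LU_{L-d}^4]\le\sum_{m}4^{m+d}E[U_m^4;L\ge m]\le C\,4^dE\,4^L\le C\,4^dE\varphi .$$

Apply Minkowski's inequality in $L^4$ of the measure $4^L\,dP$. Since $\sum_d(1+d)^32^{-d}4^{d/4}$ converges, the assertion follows. □

**Theorem 4.3.** For each usage model, each failure function $\varphi$ with $E\varphi>0$, and each $r\ge2$, there is a positive function $M$ of width $r$ with

$$EM=E\varphi,\qquad E\frac{(M-\varphi)^2}{M}\le\frac Cr\,E\varphi .$$

In particular, for each prior $Q$ there is a $T\in\mathcal T_r$ with $G(T,Q)\le(1+C/r)\,G^*(Q)$.

**Proof.** Let $R\ge2$ be an integer. We construct a random function $M$ of width $CR^3$ and bound its error on each trajectory.

*Step 1: Construction.* For an integer $m$, delete from $x$ all visits to levels $\le m-R$. Consider each remaining maximal section that contains a state of level $\ge m$. Its part from the first to the last such state is called an *$m$-block*. The *core* $w'$ of an $m$-block $w$ is its part from the first to the last state of level $\ge m+1$, and may be empty. The *spread* of $w$ is $\max_{y\in w}|\ell(y)-m|$.

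For $0\le j<R$, put $N_j:=\lceil R^3/(1+j)^3\rceil$. Let the $\xi_{mji}$ be independent, with $\xi_{mji}$ distributed as in Proposition 4.1 for the parameter $m$. Define

$$M_1(x):=\sum_m\sum_{j=0}^{R-1}\sum_{i=1}^{N_j}\ \frac1{N_j}\sum_{\substack{w\text{ an }m\text{-block}\\ \text{of spread }j}}\bigl(\xi_{mji}(w)-\xi_{mji}(w')\bigr).\tag{6}$$

Only the finitely many $m$ within distance $R$ of a finite level contribute.

Further, call a visit to a state of finite level $m$ *final* if the trajectory afterwards reaches a level $\le m-2$ before it is again at a level $\ge m$. Let $M_0(x)$ be the sum of $4^{\ell(x_k)}$ over the final visits. The last visit to level $L$ is final, and there are at most $J_m$ final visits to level $m$. Hence

$$4^L\le M_0\le 4^LY.\tag{7}$$

We set $M:=M_1+R^{-3}M_0$.

*Step 2: Width.* An automaton for $M_0$ selects a visit and verifies that it is final. Besides the modes "waiting" and "done", it needs at state $y$ only the two modes "verifying level $m$" with $m\in\{\ell(y),\ell(y)+1\}$.

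An automaton for $M_1$ selects one summand of (6), as follows.

1. It waits, and then selects $m$ and a section. The selection is made at time 0 or directly after a state of level $\le m-R$.
2. It remembers $m$ while the levels lie strictly between $m-R$ and $m$.
3. At the first state of level $\ge m$, it selects $(j,i)$ with weight $\gamma/N_j$. Here $\gamma,f_1,f_2,f_3$ are the data of $\xi_{mji}$.
4. It reads the block, guessing the last state of the core and the last state of the block. It requires $|\ell(y)-m|\le j$ throughout. It records whether equality has occurred, and whether it is before, in or after the core.
5. At each state $y$ of the block it tosses three coins, with success probabilities $f_1(y),f_2(y),f_3(y)$; the probabilities of the outcomes serve as weights. For each coin it records whether there has been a success in the core, a success only outside the core, or none.
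6. At the end of the block it requires that the spread is $j$, and that all three coins have succeeded, but not all three in the core.
7. It remembers $m$ while the levels lie strictly between $m-R$ and $m$, and passes to "done" at the first level $\le m-R$.

A run that violates a requirement or a guess has weight zero. Each block of spread $j$ corresponds to exactly one correct set of guesses. The condition on the coins has probability $\prod_{k=1}^3c(w,f_k)-\prod_{k=1}^3c(w',f_k)$. So the total weight is (6).

At a given state $y$, items 2 and 7 need fewer than $2R$ modes. Inside a block, each triple $(m,j,i)$ needs at most $2\cdot3\cdot27=162$ modes, and only triples with $|\ell(y)-m|\le j$ occur. Thus $M$ has width at most

$$6+2R+162\sum_{j<R}(2j+1)N_j\le C_0R^3,$$

with an absolute constant $C_0$.

*Step 3: Bias.* Fix $x$, and write $\varphi=\varphi(x)$. For $m\le L$, put

$$\Delta_m:=\varphi(I_m)-\varphi(I_{m+1}),\qquad s_m:=\max_{y\in I_m}|\ell(y)-m|=\max(L-m,F_m).$$

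Since $1+s_m\le(1+L-m)(1+F_m)$, we have

$$\sum_{m\le L}(1+s_m)^3J_m^2H_m2^m\le2^LY.\tag{8}$$

States of level $-\infty$ do not contribute to $\varphi$, so $\varphi=\sum_{m\le L}\Delta_m$. By subadditivity, $0\le\Delta_m\le4^mH_m$. In particular,

$$\sqrt\varphi\le\sum_{m\le L}2^mH_m\le2^LY.\tag{9}$$

There are at most $J_m$ $m$-blocks. Each lies in $I_m$, has spread at most $s_m$, and satisfies

$$0\le\varphi(w)-\varphi(w')\le\min(\varphi,\,4^mH_m).\tag{10}$$

If $s_m<R$, the only $m$-block is $I_m$, and its core is $I_{m+1}$. The terms of (6) with index $m$ then have total expectation exactly $\Delta_m$. If $s_m\ge R$, both this expectation and $\Delta_m$ lie in $[0,J_m4^mH_m]$, and $1\le(1+s_m)^3/R^3$. With $\delta:=4^L/R^3$, we conclude from (7) and (8) that

$$M\ge\delta,\qquad|\mathbf EM-\varphi|\le2\delta Y.\tag{11}$$

*Step 4: Fluctuation.* By (5), (9) and (10), each $m$-block satisfies

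$$\mathbf E\,(\xi_{mji}(w)-\xi_{mji}(w'))^2\le C\bigl(\varphi\,4^mH_m^{1/2}+2^mH_m\varphi^{3/2}\bigr)\le C\varphi\,2^mH_m\,2^LY .$$

For the first term we bounded the minimum in (10) by the geometric mean.

The terms of (6) belonging to different triples $(m,j,i)$ are independent and nonnegative. Let $v$ be the sum of their second moments. The Cauchy–Schwarz inequality over the blocks, together with $1/N_j\le(1+j)^3/R^3$ and (8), gives

$$v\le\sum_{m\le L}\frac{(1+s_m)^3}{R^3}\,J_m^2\cdot C\varphi\,2^mH_m2^LY\le C\varphi\,\delta Y^2 .$$

So for $\eta:=C_1\delta Y^2$, with a suitable absolute constant $C_1\ge2$, we have

$$|\mathbf EM-\varphi|\le\eta,\qquad v\le\varphi\eta,\qquad \mathbf E(M-\varphi)^2\le\varphi\eta+\eta^2 .$$

If $\varphi\le4\eta$, then $\mathbf E[(M-\varphi)^2/M]\le5\eta^2/\delta$ by (11).

Now let $\varphi>4\eta$, so that $\mathbf EM\ge3\varphi/4$. From $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and independence, we get $\mathbf E\,e^{-\lambda(M-\mathbf EM)}\le e^{\lambda^2v/2}$ for $\lambda\ge0$. Hence $M\le\varphi/2$ has probability at most $e^{-\varphi/(32\eta)}$. Separating this event, we obtain

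$$\mathbf E\frac{(M-\varphi)^2}{M}\le\frac{2(\varphi\eta+\eta^2)}{\varphi}+\frac{\varphi^2}{\delta}\,e^{-\varphi/(32\eta)}\le C\,\frac{\eta^2}{\delta}.$$

In both cases, therefore,

$$\mathbf E\frac{(M(x)-\varphi(x))^2}{M(x)}\le\frac C{R^3}\,4^LY^4.\tag{12}$$

*Step 5: Conclusion.* Average (12) over $x$ and use Proposition 4.2. It follows that for some fixed realization of the $\xi_{mji}$, expression (3) is at most $\varepsilon E\varphi$, where $\varepsilon=C/R^3$. By the inequality of the arithmetic and geometric means,

$$EM\cdot E(\varphi^2/M)\le(1+\varepsilon/2)^2(E\varphi)^2 .$$

For $r\ge8C_0$, choose $R=\lfloor(r/C_0)^{1/3}\rfloor$. Then $M$ has width $r$, and the right side is at most $(1+C/r)(E\varphi)^2$. For $2\le r<8C_0$, Proposition 3.1 gives a positive function of width 2 with the same bound, after enlarging $C$.

Rescaling $M$ so that $EM=E\varphi$ and using (3) proves the first assertion. The second follows from Propositions 2.2 and 2.3 with $\varphi=\sqrt c$; it is trivial if $Ec=0$. □

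The order $1/r$ cannot be improved, even for independent faults.

**Theorem 4.4.** For each $r\ge1$, there are a usage model with $4r+2$ states and a prior of type (B) such that

$$G(T,Q)\ge\Bigl(1+\frac1{Cr}\Bigr)G^*(Q)\qquad\text{for all }T\in\mathcal T_r .$$

**Proof.** Put $N=2r$. From the initial state, the chain terminates with probability $1/(N+1)$. Otherwise it calls one of $2N$ operations, chosen uniformly, and returns. The arcs leading to the operations are faulty independently with probability $1/N$, and all other arcs are correct.

If $x$ calls $j$ distinct operations, then $\varphi(x):=\sqrt{c(x)}=g(j)$, where $g(j)=(1-(1-1/N)^j)^{1/2}$. For $j<2N$,

$$g(j+1)-g(j)\ge\frac{(1-1/N)^j}{2N}\ge\frac1{32N}.\tag{13}$$

Let $\Omega$ be the event that there are at least $N$ calls, so that $P(\Omega)\ge1/e$. On $\Omega$, let $a$ be the sequence of the first $N$ calls and $b$ that of the remaining ones. Given $\Omega$, they are independent. Define a vector $\zeta(a)\in\mathbb R^N$ by

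$$\zeta_i(a):=\mathbf 1\{2i-1\text{ occurs in }a\}-\mathbf 1\{2i\text{ occurs in }a\},$$

and define $\zeta(b)$ likewise. Direct calculation gives $P(\zeta_i(a)=1\mid\Omega)\ge1/(2e)$ and $P(\zeta_i(b)=1\mid\Omega)=1/6$.

Exchanging the operations $2i-1$ and $2i$ in $a$, or in $b$, preserves the distribution. Hence the coordinates of $\zeta(a)$ are pairwise orthogonal, and so are those of $\zeta(b)$. An exchange in both $a$ and $b$ also preserves $\varphi$, so

$$E[\varphi\,\zeta_i(a)\zeta_j(b);\Omega]=0\qquad(i\ne j).$$

An exchange in $b$ alone maps the event $\zeta_i(a)\zeta_i(b)=1$ onto the event $\zeta_i(a)\zeta_i(b)=-1$. On this event it raises the number of distinct operations by one. By (13),

$$E[\varphi\,\zeta_i(a)\zeta_i(b);\Omega]\le-\gamma_0/N,$$

with an absolute constant $\gamma_0>0$.

Now let $T\in\mathcal T_r$ satisfy $G(T,Q)=(1+\varepsilon)G^*(Q)<\infty$, and put $M:=(E\varphi)\,t/p$. By (2) and (3),

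$$E[(M-\varphi)^2/M]=\varepsilon E\varphi\le\varepsilon .$$

Since $M$ has width $r$, it is on $\Omega$ a sum of $r$ nonnegative products of a function of $a$ and a function of $b$. So the matrix $\Gamma:=E[M\zeta(a)\zeta(b)^\top;\Omega]$ has rank at most $r$. Choose an orthogonal projection $\Pi$ of rank $N-r=N/2$ with $\Pi\Gamma=0$, and put $\Lambda:=\mathbf 1_\Omega\,\zeta(a)^\top\Pi\,\zeta(b)$. Then

$$E[M\Lambda]=\operatorname{tr}(\Pi\Gamma)=0,\qquad E[\varphi\Lambda]\le-\frac{\gamma_0}N\operatorname{tr}\Pi=-\frac{\gamma_0}2 .$$

Moreover, $|\Lambda|\le N$, and by orthogonality $E\Lambda^2\le\sum_{i,j}\Pi_{ij}^2\le N$. From $M\le2\varphi+4(M-\varphi)^2/M$ and $\varphi\le1$, we get $E[M\Lambda^2]\le2N+4N^2\varepsilon$. The Cauchy–Schwarz inequality yields

$$\gamma_0^2/4\le\bigl(E[(M-\varphi)\Lambda]\bigr)^2\le\varepsilon\,(2N+4N^2\varepsilon).$$

Thus $N\varepsilon$ is bounded below by a positive absolute constant. □

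**Corollary.** $\rho_r=1+\Theta(1/r)$ for $r\ge2$.

**Remark 2.** Theorem 4.3 has a meaning outside of testing. Condition a finite absorbing Markov chain on meeting an independent random set of arcs, whose distribution is arbitrary. The conditional law is of the form $p\varphi/E\varphi$. So its $\chi^2$-divergence from a suitable hidden Markov chain with $r$ copies of each state is at most $C/r$, however small the positive probability of the meeting may be.

**Remark 3.** It was conjectured in [9, Remark 3] that the best $T\in\mathcal T_1$ detects failures at least as well as $P$. This is true for the best member of any class containing $P$. Let $\Phi_T:=E[c\,t/p]$ be the detection probability. The Cauchy–Schwarz inequality gives $\Phi_P^2\le G(T,Q)\,\Phi_T$, and $G(P,Q)=\Phi_P$. Hence $G(T,Q)\le G(P,Q)$ implies $\Phi_T\ge\Phi_P$.

## 5 The case without prior information

A bound that holds on average over a prior leaves open the possibility of a large loss for the particular program under test. We now show that bounded memory also suffices for a comparison at each fault pattern.

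**Theorem 5.1.** Let $T$ be any test distribution on any usage model.

(a) There is a $T'\in\mathcal T_2$ with $G(T',f)\le4\,G(T,f)$ for all $f\in[0,1]^A$.

(b) For each $r\ge2$, there is a $T'\in\mathcal T_r$ with $G(T',f)\le(1+Cr^{-1/5})\,G(T,f)$ for all $f\in[0,1]^A$.

**Proof.** Only patterns with $0<G(T,f)<\infty$ need to be considered. For these, put $c_f:=c(\cdot,f)/G(T,f)$. Call $\psi\geq0$ a *root* if $\psi^2$ is a finite convex combination of the $c_f$. Each root is a failure function by Proposition 2.3. It satisfies $E[\psi^2p/t]=1$, and hence $E\psi\le1$ by the Cauchy–Schwarz inequality.

Let $\mathcal W$ be the set of additive functions with $EW\le3$. As a set of weight vectors, it is compact and convex. We use the following consequence of the minimax theorem [15] and compactness:

(∗) Consider a family of continuous convex functions on $\mathcal W$. If each finite convex combination of them has minimum at most $\gamma$, then there is a single $W\in\mathcal W$ at which all of them are at most $\gamma$.

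(a) For each root $\psi$, Proposition 3.1 provides a $W\in\mathcal W$ with $E[\psi^2/W]\le\kappa_1$. By (∗), some $W\in\mathcal W$ satisfies $E[c_f/(W+0.1)]\le\kappa_1$ for all $f$. Take $M=W+0.1$ in (2), and note that $3.1\,\kappa_1<4$.

(b) We first restrict $f$, and the definition of roots, to a finite set of patterns. Let $\varphi$ be a root with maximal expectation. For $\varphi_s:=((1-s)\varphi^2+sc_f)^{1/2}$ and $0<s<1$, we have

$$0\ge\frac{E\varphi_s-E\varphi}{s}=E\frac{c_f}{\varphi_s+\varphi}-E\frac{\varphi^2}{\varphi_s+\varphi}.$$

Letting $s\to0$, Fatou's lemma and dominated convergence give

$$E[c_f/\varphi]\le E\varphi\le1.\tag{14}$$

This is the usual optimality condition for several targets (cf. [2]). In particular, the $c_f$ vanish where $\varphi$ does, and $E[\psi^2/\varphi]\le1$ for all roots $\psi$.

Let $M$ be given by Theorem 4.3 for this $\varphi$, and put $\varepsilon:=C/r$ with the constant of that theorem. Define $\theta:=(1-M/\varphi)^+$, with $\theta=0$ where $\varphi=0$. Then $EM\le1$ and $E[\theta^2\varphi]\le\varepsilon$. Where $\varphi>0$, the Cauchy–Schwarz inequality gives, for each $z>0$,

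$$\frac1{M+z}\le\frac{(1-\theta)^2}{M}+\frac{\theta^2}{z}\le\frac1\varphi+\frac{\theta^2}{z}.\tag{15}$$

For a root $\psi$, we have $E[\theta\psi]\le(E[\theta^2\varphi]\,E[\psi^2/\varphi])^{1/2}\le\varepsilon^{1/2}$. With the $W$ that Proposition 3.1 provides for $\psi$, Hölder's inequality and $\theta\le1$ yield

$$E\frac{\theta^2\psi^2}{1+W}\le\Bigl(E\frac{\psi^6}{W^5}\Bigr)^{1/5}\bigl(E[\theta\psi]\bigr)^{4/5}\le\kappa_5^{1/5}\varepsilon^{2/5}.$$

By (∗), a single $W\in\mathcal W$ satisfies $E[\theta^2c_f/(1+W)]\le\kappa_5^{1/5}\varepsilon^{2/5}$ for all $f$ in our finite set.

The function $M':=M+\varepsilon^{1/5}(1+W)$ has width $r+2$. By (14) and (15),

$$EM'\cdot E\frac{c_f}{M'}\le(1+4\varepsilon^{1/5})(1+\kappa_5^{1/5}\varepsilon^{1/5})=:\gamma .$$

So for each finite set of patterns, some $T'\in\mathcal T_{r+2}$ satisfies $G(T',f)\le\gamma\,G(T,f)$ on that set, and $\gamma\le1+Cr^{-1/5}$.

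It remains to pass to all patterns. The initial distributions and transition matrices of generators with $r+2$ modes form a compact set. On this set, each $t'(x)$ is continuous. Hence $\sum_xp(x)^2c(x,f)/t'(x)$ is lower semicontinuous, with values in $[0,\infty]$. By the finite intersection property, one generator makes this sum at most $\gamma\,G(T,f)$ for all $f$.

Its probabilities $t'(x)$ might vanish somewhere on $D$, or have total mass less than 1. However, $t'/p+1/r$ is positive, has width $r+3$, and has expectation at most $1+1/r$. By Proposition 2.2, it defines a member of $\mathcal T_{r+3}$ with factor at most $(1+1/r)\gamma$. This proves (b) for five or more modes. For fewer modes it follows from (a). □

**Corollary.** For $0<\varepsilon\le1/2$, a memory of $O(\log(1/\varepsilon))$ bits suffices to replace any test distribution $T$ by a generator $T'$ with

$$\operatorname{var}_{T'}(S)\le(1+\varepsilon)\operatorname{var}_T(S)+\varepsilon Z(f)^2\qquad\text{for all fault patterns } f.$$

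In the worst case, $\log_2(1/\varepsilon)-O(1)$ bits are necessary.

**Proof.** The displayed inequality is equivalent to $G(T',f)\le(1+\varepsilon)G(T,f)$, so sufficiency is Theorem 5.1(b). For necessity, integrate this inequality over the prior of Theorem 4.4, and let $G(T,Q)$ approach $G^*(Q)$. □

**Remark 4.** The constants in Theorems 4.3 and 5.1(b) are large and have not been optimized. Two questions are left open. One is the time needed to compute the transition probabilities of the generators. The other is the best exponent in Theorem 5.1(b), which by our results lies between $1/5$ and $1$.
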